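# Optimal sample sizes for $L_p$-stable regression on sparse grids and hyperbolic crosses with uniform random inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed for the empirical $L_p$ norm to be equivalent to the true one on a piecewise linear sparse grid space or a hyperbolic cross of level $L$. For fixed dimension $m\ge2$ and fixed $1\le p<\infty$, the answer is of order $2^LL^{(m-1)\max(1,p-1)}$. Independent uniform points attain this order, and no choice of points and nonnegative weights does better. In particular, for $p=1$ a constant multiple of the basis size $N\asymp 2^LL^{m-1}$ suffices. For uniform inputs, integrable outputs and convex Lipschitz costs of linear growth, it follows that unregularized regression from $n\ge CN$ samples has sampling error $O(\sqrt{N/n})$ at fixed confidence. For $p>2$, a smaller order of random points does not even give the lower half of the norm equivalence.

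**Key words.** regression, sparse grids, hyperbolic crosses, Marcinkiewicz inequalities, random sampling, convex cost functions

**AMS subject classifications.** 41A17, 41A63, 62G08, 65D15

## 1. Introduction

Sparse grids and hyperbolic crosses make regression on large data sets feasible in moderate dimensions. At level $L$ in $m$ variables their dimension is of order $N:=2^LL^{m-1}$. Bohn and Griebel [3] developed an error analysis for such search spaces which admits general convex costs, among them the $\varepsilon$-insensitive one. Their examples use the squared cost. There, their bounds tend to zero if the sample size $n$ outgrows $N\log N$, provided that the approximants are uniformly bounded. Without this M-boundedness a further factor $4^L$ appears. They leave tight upper and lower bounds to future work.

We ask how many samples these spaces need for a given growth of the cost. For growth of order $p$, the basic requirement is that the data see the $L_p$ norm of every element of the search space $V_L$:

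$$\tfrac12\|f\|_p^p\le\frac1n\sum_{i=1}^n|f(t_i)|^p\le\tfrac32\|f\|_p^p\qquad\text{for all }f\in V_L. \tag{1}$$

For $p=2$, order $N\log N$ independent points suffice [5], see also [2] for sparse grids. Temlyakov [13] posed the problem of the least $n$ in (1) for hyperbolic crosses and showed that order $N$ specially selected points suffice for $p=2$. For other exponents, the bounds in [14] exceed the order found below by a power of $L$. General results for selected points, which go back to Talagrand [11], give order $N\log N$ for $p=1$ and $N\log N(\log\log N)^2$ for $1<p<2$, see [7]. The uniform norm is studied in [8] and is not considered here.

Our main result solves this problem for all finite $p$ and all $m\ge2$, for both families of spaces. Up to constants depending on $m$ and $p$, the least sample size is

$$N_p:=2^LL^{(m-1)\max(1,p-1)},$$

and independent uniform points achieve it with any prescribed probability below one (Theorems 6, 7 and 11). Thus the data of a regression problem with uniform inputs are, up to a constant factor, as good for (1) as an optimal design. This fails in one variable, where empty grid cells force an additional logarithm. As an application we bound the sampling error for the absolute, $\varepsilon$-insensitive, Huber and quantile costs without a logarithm, a norm constraint or M-boundedness (Theorem 8).

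The proofs adapt several known ideas. We decompose functions as Chang and Fefferman do [4], and select boxes as Córdoba and Fefferman do [6]. This selection shows that, for $m\ge2$, describing where a function lives costs no more than describing its coefficients. The case $p=2$ serves as a tool and is proved by comparing moments with those of a small dense matrix, a device of Bandeira and van Handel [1]. For $p>2$ we combine Novikoff's perceptron bound with the sample compression argument of Littlestone and Warmuth. For $p=1$ we use van Handel's contraction principle [16].

Section 2 fixes the setting and collects facts on the Haar system. Section 3 proves (1) for a general class of spaces, and section 4 treats the sampling error. Section 5 covers sparse grids and hyperbolic crosses, including the lower bounds. Section 6 closes with some remarks.

## 2. Function regression

Let $m\ge2$, and let $\mu$ be the Lebesgue measure on $T=[0,1]^m$. Let $\rho$ be a probability measure on $T\times\mathbb R$ with marginal $\mu$, and let $(t_i,x_i)$, $i\le n$, be independent samples from $\rho$. For a cost $\psi:\mathbb R\to[0,\infty)$ put

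$$\mathscr E(f)=\int\psi(f(t)-x)\,d\rho,\qquad \mathscr E_n(f)=\frac1n\sum_{i=1}^n\psi(f(t_i)-x_i).$$

Table 1 lists further notation. Constants $C,c>0$ may change from line to line and never depend on $L\ge1$ or $n$.

TABLE 1. *Notation.*

| Symbol | Meaning |
|---|---|
| $f_V$, $f_{n,V}$ | minimizers of $\mathscr E$ and $\mathscr E_n$ over the whole space $V$ |
| $\mu_n$, $\Vert\cdot\Vert_{p,n}$ | empirical measure of the $t_i$ and its $L_p$ norm |
| $\sigma_i$ | independent random signs |
| $\lvert l\rvert$ | sum of the entries of $l\in\mathbb N_0^m$ |
| $\mathcal B$ | dyadic boxes in $T$ of volume at least $2^{-L}$ |

The quantity to be estimated is

$$\Delta_p(V):=\sup\big\{\,\big|\,\|f\|_{p,n}^p-1\big| : f\in V,\ \|f\|_p=1\big\}.$$

Averaging over subsamples shows that $\mathbb E\Delta_p(V)$ does not increase with $n$.

In one variable, let $E_l$ be the operator which averages over dyadic intervals of length $2^{-l}$, and put $D_0=E_0$, $D_l=E_l-E_{l-1}$. For multi-indices we take tensor products. Let $P_L=\sum_{|l|\le L}D_l$, with range $H_L$. This space has an orthonormal basis of Haar functions $h$. Each $|h|$ is constant on the support $R_h\in\mathcal B$, and a box is the support of at most $2^m$ of them. We have

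$$\#\mathcal B\le CN,\qquad \sum_hh(t)^2\le CN,\qquad \|P_Lf\|_\infty\le CL^{m-1}\|f\|_\infty. \tag{2}$$

The last bound follows by summing over $l_m$ first.

Let $Sf=(\sum_l|D_lf|^2)^{1/2}$ be the square function. We use two classical facts for $1<q<\infty$.

- We have $\|Sf\|_q\asymp\|f\|_q$. Hence deleting Haar terms is a uniformly bounded operation on $L_q$.
- By the Fefferman–Stein inequality, the Hardy–Littlewood maximal operator in any one variable is bounded on $L_q(\ell_2)$. Hence so is the maximal operator $M$ over dyadic boxes.

We call finite-dimensional spaces $V_L\subset C(T)$ *admissible* if for every $1<p<\infty$ there are $\beta>1/p$ and $C$ such that

$$\|f-P_{L+u}f\|_p\le C2^{-\beta u}\|f\|_p\qquad(f\in V_L,\ L\ge1,\ u\in\mathbb N_0). \tag{3}$$

Later constants may depend on those in (3). For $g\in H_L$, let $\Omega(g)$ be the union of the supports of the Haar functions occurring in $g$.

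LEMMA 1. *Let $f\in H_L$ and $\lambda>0$. The Haar expansion of $f$ can be divided into two parts, $f=g+r$, such that*

$$\mu(\Omega(g))\le C\mu(Sf>\lambda),\qquad \|r\|_q^q\le C_q\int_{\{Sf\le\lambda\}}(Sf)^q\,d\mu\quad(1<q<\infty).$$

*Proof.* Let $X=\{Sf>\lambda\}$, and let $g$ consist of the terms with $\mu(R_h\cap X)>\mu(R_h)/2$. Then $\Omega(g)\subset\{M1_X>1/2\}$, which gives the first bound. All other terms satisfy $|h|\le2M(h1_{T\setminus X})$. Hence $\|Sr\|_q\le C_q\|1_{T\setminus X}Sf\|_q$. ∎

We refer to this as splitting $f$ at height $\lambda$.

LEMMA 2. *For every integer $b\ge1$ there is a family $\mathcal U_b$ of at most $e^{CbL}$ sets $U$, each of measure at most $Cb2^{-L}$, with the following properties. Every $g\in H_L$ with $\mu(\Omega(g))\le b2^{-L}$ lies in one of the spaces $H_L(U):=\operatorname{span}\{h\in H_L:R_h\subset U\}$, and $\dim H_L(U)\le CbL^{m-1}$.*

*Proof.* Go through the boxes which form $\Omega(g)$, and keep a box if at most half of it is covered by those kept earlier. At most $2b$ boxes are kept. Let $X$ be their union and $U=\{M1_X>1/2\}$. Then $\Omega(g)\subset U$ and $\mu(U)\le C\mu(X)$. There are at most $(1+\#\mathcal B)^{2b}$ possible sets $X$. Finally, $\dim H_L(U)\le\int_U\sum_hh^2\le CN\mu(U)$. ∎

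Since $m\ge2$, the quantity $CbL^{m-1}$ bounds both the dimension and $\log\#\mathcal U_b$.

## 3. The empirical norm

### 3.1. The squared cost

PROPOSITION 3. *For $n\ge N$ we have $\mathbb E\Delta_2(H_L)\le C\sqrt{N/n}$.*

*Proof.* The level of $k\in\mathbb N_0^m$ is the vector of the numbers of binary digits of its entries, where $0$ has no digits. Let $\Gamma$ consist of all $k$ whose level $l$ satisfies $|l|\le L$. The Walsh functions $w_k$, $k\in\Gamma$, form an orthonormal basis of $H_L$. They satisfy $w_kw_{k'}=w_{k\oplus k'}$, where $\oplus$ is digitwise addition modulo 2.

Put $\Phi=(w_k)_{k\in\Gamma}$ and $q=2L$. Symmetrization gives

$$\Big(\frac n2\,\mathbb E\Delta_2(H_L)\Big)^q\le\mathbb E\operatorname{tr}\Big(\sum_i\sigma_i\Phi(t_i)\Phi(t_i)^T\Big)^q\le\sum_\pi n^{v}F(G_\pi). \tag{4}$$

Here the index tuples in the trace are sorted by the partition $\pi$ of $\mathbb Z/q\mathbb Z$ which records equal indices. Only partitions into classes of even size contribute, so the number $v$ of classes is at most $L$. The multigraph $G_\pi$ has the classes as vertices and, for each $s$, an edge between the classes of $s$ and $s+1$. Finally, $F(G)$ counts the *flows* on $G$. These are the assignments of some $k_e\in\Gamma$ to every edge $e$ such that the $\oplus$-sum over the edge ends at each vertex vanishes.

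*Step 1: counting flows.* Put $\vartheta=2^{-1/(6m)}$. We will declare some edges *free* and divide the ends of all other edges into *groups*. Each group consists of at least two ends at one vertex. We claim that this can be done so that

$$F(G)\le C^q2^{L(q-v+1)}W(G)^{m-1},\qquad W(G):=\sum_y\prod_{\text{groups }g}\vartheta^{\operatorname{osc}(y,g)}. \tag{5}$$

The sum runs over all maps $y$ from the non-free edges to $\{0,\dots,L\}$, and $\operatorname{osc}(y,g)$ is the maximum minus the minimum of $y$ on $g$.

Decompose $G$ into its blocks, that is, its loops and maximal 2-connected subgraphs. All degrees within a block are even. The quantities $F$ and $W$ are multiplicative over blocks, and the cycle rank $q-v+1$ is additive. So it suffices to prove (5) for one block, with $q$ and $v$ denoting its numbers of edges and vertices.

For a cycle, group the two ends at each vertex. Then $W\ge L+1$ and $F=\#\Gamma\le CN$, as required.

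In any other block we suppress the vertices of degree two, which changes neither $F$ nor $q-v$. When such a vertex is restored on a free edge, both halves are declared free. On a non-free edge, the two new ends form a group. In both cases $W$ does not decrease. We may therefore assume that the block has no loops and that all degrees are at least four.

The vertices of a 2-connected graph can be ordered so that all but the first have an earlier neighbour and all but the last have a later one [9]. The edges at a vertex thus form a backward and a forward *side*. Call a side *large* if it has at least two edges. An edge is declared free if it lies in no large side. Each large side gives one group. If the opposite side at that vertex is a single non-free edge, we add it to the group. Since degrees are at least four, every end of a non-free edge lies in exactly one group.

Fix the levels $l_e$ of the non-free edges and put $j_e=L-|l_e|\ge0$. For a large side $A$, let $l_A$ be the coordinatewise maximum of its levels, and set

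$$\omega_A=\sum_{e\in A}j_e+|l_A|-L,\qquad\omega=\sum_{A\text{ large}}\omega_A.$$

Fix a coordinate $a$. From every nonempty backward side choose one edge, with maximal $(l_e)_a$ if the side is large. The chosen edges form a spanning tree which contains all free edges. The $a$-th coordinates of a flow on this tree are determined by those on the other edges. Hence the number of flows with the given levels is at most

$$\prod_{A\text{ large, backward}}2^{\sum_{e\in A}|l_e|-|l_A|}=2^{L(q-v+1)}\prod_{A\text{ large, backward}}2^{-\omega_A}.$$

The same holds for forward sides. The geometric mean of the two bounds is $2^{L(q-v+1)}2^{-\omega/2}$.

Suppose that a flow with these levels exists. From $|l_A|\ge L-\min_Aj_e$ we get $\omega_A\ge\frac12\sum_Aj_e$, and so $\sum_ej_e\le2\omega$. For $e\in A$ we have $l_e\le l_A$ and $|l_A-l_e|\le\omega_A$. For an edge $e$ added to the group of $A$, the flow condition gives $l_e\le l_A$, whence $|l_A-l_e|\le\omega_A+j_e$. An edge is added at most once. In each coordinate, the oscillations of all groups therefore sum to at most $3\omega$. Consequently

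$$2^{-\omega/2}\le\vartheta^{\sum_ej_e}\prod_{a=1}^{m-1}\prod_g\vartheta^{\operatorname{osc}(y_a,g)},\qquad y_a(e):=(l_e)_a.$$

The levels are determined by the $j_e$ and $y_1,\dots,y_{m-1}$. Summing over these proves (5).

*Step 2: a small dense matrix.* Let $\zeta$ equal $2$ with probability $1/3$ and $-1$ otherwise. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^k\ge1$ for $k\ge2$. Let $\xi_0$ be a copy of $\zeta$. For $1\le l\le L$, let $\xi_l=\xi_{l-1}$ with probability $\vartheta$, and otherwise let $\xi_l$ be a fresh copy. Put $\xi_*=1$. Let $\Xi$ have $2L$ independent rows distributed as $(\xi_*,\xi_0,\dots,\xi_L)$.

Expand $\mathbb E\operatorname{tr}(\Xi\Xi^T)^q$ by partitions as in (4). Every edge now carries a column index, and every vertex contributes a mixed moment of $\xi$. All these moments are nonnegative. Keep only the terms in which exactly the free edges carry the index $*$.

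At a given vertex, the probability that no fresh copy is drawn within the range of any of its groups is at least $\prod_g\vartheta^{\operatorname{osc}(y,g)}$. In that event no copy of $\zeta$ occurs exactly once, so the conditional moment is at least 1. There are at least $L^v$ ways to choose $v\le L$ distinct rows. Thus

$$\sum_\pi L^vW(G_\pi)\le\mathbb E\operatorname{tr}(\Xi\Xi^T)^q.$$

The variables $\xi_0$ and $\xi_l-\vartheta\xi_{l-1}$ are bounded martingale differences. By Azuma's inequality, $(\xi_0,\dots,\xi_L)$ is a subgaussian vector with a constant depending only on $m$. The usual net argument gives $\mathbb P(\|\Xi\|>C\sqrt L+x)\le e^{-cx^2}$. So the expected trace is at most $(CL)^q$.

Since $n\ge N$ and $v\le q/2$, the right side of (4) is at most

$$(n/N)^{q/2}C^q2^{L(q+1)}\sum_\pi\big(L^vW(G_\pi)\big)^{m-1}\le(n/N)^{q/2}C^q2^{L(q+1)}(CL)^{q(m-1)}\le(C\sqrt{nN})^q.\qquad∎$$

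### 3.2. Exponents $1<p<\infty$

We compare the level sets of a function under $\mu_n$ and $\mu$. The next two lemmas handle the two parts from Lemma 1.

LEMMA 4. *Let $n\ge N$, and let $Y$ be the supremum of $|(\mu_n-\mu)(|g|>\lambda)|/\mu(\Omega(g))$ over $0\ne g\in H_L$ and $\lambda>0$. Then $\mathbb EY\le C\sqrt{N/n}$.*

*Proof.* Fix $U\in\mathcal U_b$ and $y\ge1$, and put $d=bL^{m-1}$. Let $n_U$ be the number of samples in $U$. Its mean is at most $Cdn/N$. The sets $\{\pm g>\lambda\}$ with $g\in H_L(U)$ lie in $U$ and form a class of VC dimension at most $Cd$. Given $n_U$, the VC inequality shows that their sample counts deviate from their conditional means by at most $C\sqrt{n_U(d+x)}$, except with probability $e^{-x}$.

Take $x=C'yd$ and apply Bernstein's inequality to $n_U$. Except with probability $3e^{-C'yd}$, all $g\in H_L(U)$ and $\lambda>0$ satisfy

$$|(\mu_n-\mu)(|g|>\lambda)|\le Cyd/\sqrt{nN}=Cy\,b2^{-L}\sqrt{N/n}.$$

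For large $C'$, the exceptional probabilities sum to at most $e^{-y}$ over all $b$ and $U\in\mathcal U_b$. For a given $g$ use $b=\lceil2^L\mu(\Omega(g))\rceil\le2^{L+1}\mu(\Omega(g))$. Integration over $y$ finishes the proof. ∎

LEMMA 5. *Let $A\ge1$ and $q\ge2$. There is $C=C(m,A,q)$ such that, for $L\ge3$ and $n\le NL^A$, with probability at least $1-2^{-AL}$ all $g\in H_L$ satisfy*

$$\#\{i:|g(t_i)|>1\}\le C\big(N\|g\|_2^2+nL\|Sg\|_q^q\big). \tag{6}$$

*Proof.* Call a box in $\mathcal B$, and a Haar function supported on it, *small* if its volume is at most $L2^{-L}$, and *big* otherwise. It suffices to count the points with $g(t_i)>1$ for $g\in\mathcal G$, where $\mathcal G$ is the span of either the small or the big Haar functions. Let $K$ be the reproducing kernel of $\mathcal G$. Then $K(t,t)\le\kappa$, with $\kappa=CN$ in the small case and $\kappa=CN/L$ in the big case.

*Step 1: compression.* For an integer $u\ge1$, let $\Pi$ be the $L_2$ nearest point map onto the convex set $\mathcal C=\{f\in\mathcal G:nL\|Sf\|_q^q\le u\}$. This set is closed under deleting Haar terms. Hence $\Pi z$ contains only Haar functions which occur in $z$. The function $\Theta(z)=\max_{f\in\mathcal C}(\langle z,f\rangle-\frac12\|f\|_2^2)$ has the 1-Lipschitz gradient $\Pi$.

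Suppose that $g(t_i)>1$ on a nonempty index set $I$. Take $u=\lceil nL\|Sg\|_q^q\rceil$, so that $g\in\mathcal C$. Start from $z=0$. As long as some $i\in I$ has $(\Pi z)(t_i)\le\frac12$, add $K(\cdot,t_i)/(2\kappa)$ to $z$. Each step increases $\Theta$ by at most $3/(8\kappa)$. On the other hand, after $j$ steps $\Theta(z)\ge j/(2\kappa)-\frac12\|g\|_2^2$. So the process stops after $j$ steps with

$$1\le j\le4\kappa\|g\|_2^2.$$

At that time all $t_i$, $i\in I$, lie in $Z=\{\Pi z>\frac12\}$. This set depends only on $u$ and the multiset of the $j$ chosen points, and $\mu(Z)\le Cu/(nL)$.

Now fix $u$, a multiset $J$ of $j$ indices and an index set $J'\supset J$. Condition on the points indexed by $J'$, and let $X$ count the other points in the corresponding set $Z$. Then $\mathbb EL^X\le e^{nL\mu(Z)}\le e^{Cu}$, and therefore

$$\mathbb P\big(X\log L>(C+1)u+x\big)\le e^{-u-x}. \tag{7}$$

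*Step 2: big functions.* Take $J'=J$ and $x=C'jL$. There are at most $n^j\le e^{CjL}$ multisets. For large $C'$, the bounds (7) sum to at most $2^{-AL}/3$. Outside the exceptional event we get $\#I\le C(u+jL)$. This gives (6), because $jL\le CN\|g\|_2^2$ and $u\le j+nL\|Sg\|_q^q$.

*Step 3: small functions.* Join two indices if their points lie in a common small box. Let $I$ be a connected component of $\{i:g(t_i)>1\}$. Delete from $g$ all terms whose support contains no $t_i$ with $i\in I$. This does not change the values at these points, and different components keep disjoint sets of terms. Both $\|g\|_2^2$ and $\|Sg\|_q^q$ are superadditive over disjoint sets of terms. It is thus enough to bound $\#I$ by the right side of (6) for the reduced function.

Apply Step 1. Since $\Pi z$ does not vanish at the points of $I$, every index in $I$ belongs to $J$ or is adjacent to $J$. In a connected graph, such a dominating set extends to a connected set $J'$ with $\#J'\le3j$.

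The small boxes through a point have total volume at most $L^C2^{-L}$. Counting spanning trees, we find that the expected number of connected index sets of size $s$ is at most

$$\binom ns s^{s-2}(L^C2^{-L})^{s-1}\le nL^{C's}.$$

Each $J'$ contains at most $16^j$ multisets $J$. So we may sum (7) with $x=C''(L+j\log L)$. Except with probability $2^{-AL}/3$,

$$\#I\le C(u+j)+CL/\log L.$$

This gives the required bound unless $\#I\le2CL/\log L$.

*Step 4: components with few points.* Let $a_\nu\le L$ be the number of common leading binary digits, capped at $L$, of the $\nu$-th coordinates of $t$ and $t'$. Put $\tau(t,t')=(|a|-L)_+$. At most $(\tau+k+1)^{m-1}$ dyadic boxes of volume $2^{k-L}$ contain both points. Summing over $k\ge0$ and using $\tau\le mL$, we obtain

$$|K(t,t')|\le C2^L(1+\tau)^{m-1}\le C(N/L)(1+\tau).$$

For uniform $t'$ and $k\ge1$ we have $\mathbb P(\tau\ge k)\le(L+1)^{m-1}2^{-L-k}$. Hence $\mathbb E2^{(\tau-k_0)_+/2}\le1+3/n$ for some $k_0\le C\log L$. Except with probability $2^{-AL}/3$, it follows that $\sum_{i'\ne i}(\tau(t_i,t_{i'})-k_0)_+\le CL$ for all $i$.

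For $\#I\le2CL/\log L$ this yields $\sum_{i,i'\in I}|K(t_i,t_{i'})|\le CN\,\#I$. Therefore

$$(\#I)^2\le\Big\langle g,\sum_{i\in I}K(\cdot,t_i)\Big\rangle^2\le CN\|g\|_2^2\,\#I.\qquad∎$$

THEOREM 6. *Let $m\ge2$, let $V_L$ be admissible, and let $1<p<\infty$. For every $\varepsilon>0$ there is a constant $C$, independent of $L$, such that $n\ge CN_p$ independent uniform points satisfy $\mathbb E\Delta_p(V_L)\le\varepsilon$.*

*Proof.* We first prove the assertion for $H_L$ in place of $V_L$. By Proposition 3 we may assume $p\ne2$.

Let $f\in H_L$ with $\|f\|_p=1$, and let $0<\varepsilon<\frac14$ and $\eta>0$. For every $\lambda>0$, split $f=g_\lambda+r_\lambda$ at height $\eta\lambda$. Lemma 1 and Fubini's theorem give, for $q>p$,

$$\int_0^\infty\lambda^{p-1}\mu(\Omega(g_\lambda))\,d\lambda\le C\eta^{-p},\qquad\int_0^\infty\lambda^{p-1-q}\|r_\lambda\|_q^q\,d\lambda\le C\eta^{q-p}. \tag{8}$$

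Passing through the sets $\{|g_\lambda|>(1\pm\varepsilon)\lambda\}$, we see that

$$\mu(|f|>(1+2\varepsilon)\lambda)-e(\lambda)\le\mu_n(|f|>\lambda)\le\mu(|f|>(1-2\varepsilon)\lambda)+e(\lambda),$$

where $e(\lambda)=Y\mu(\Omega(g_\lambda))+(\mu+\mu_n)(|r_\lambda|>\varepsilon\lambda)$. Integration against $p\lambda^{p-1}$ gives

$$\big|\,\|f\|_{p,n}^p-1\big|\le C\varepsilon+CY\eta^{-p}+p\int_0^\infty\lambda^{p-1}(\mu+\mu_n)(|r_\lambda|>\varepsilon\lambda)\,d\lambda. \tag{9}$$

*The case $p<2$.* By Chebyshev's inequality and (8) with $q=2$, the integral in (9) is at most $C(2+\Delta_2(H_L))\varepsilon^{-2}\eta^{2-p}$. Choose first $\eta$ small and then $n/N$ large. Proposition 3 and Lemma 4 give $\mathbb E\Delta_p(H_L)\le C\varepsilon$.

*The case $p>2$.* Put $\lambda'=c\varepsilon\lambda L^{1-m}$ and $r'=P_L(r_\lambda1_{\{|r_\lambda|>\lambda'\}})$. For small $c$, (2) gives $\|r_\lambda-r'\|_\infty\le\varepsilon\lambda/2$. Moreover, $\|Sr'\|_q\le C\|r_\lambda\|_q$.

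The function $r_\lambda$ arises from $f$ by deleting Haar terms. Apply the same projection to $f1_{\{|f|>\lambda'\}}$ and $f1_{\{|f|\le\lambda'\}}$, and call the results $r_1$ and $r_2$. Then $r_\lambda=r_1+r_2$, and

$$\|r'\|_2^2\le\int_{\{|r_\lambda|>\lambda'\}}r_\lambda^2\le4\|r_1\|_2^2+2^q\lambda'^{\,2-q}\|r_2\|_q^q\le C\int\min\big(f^2,\lambda'^{\,2-q}|f|^q\big)\,d\mu.$$

Since $2<p<q$, this implies

$$\int_0^\infty\lambda^{p-3}\|r'\|_2^2\,d\lambda\le C(L^{m-1}/\varepsilon)^{p-2}.$$

Apply Lemma 5 with $A=mp$ to $2r'/(\varepsilon\lambda)$, and use Chebyshev's inequality for $\mu$. On the event of that lemma, the integral in (9) is at most

$$C\varepsilon^{-p}N_p/n+CL\varepsilon^{-q}\eta^{q-p}.$$

Now take $n=\lceil RN_p\rceil$ with $R\ge1$ fixed, so that $n\le NL^A$ for large $L$. Define $\eta$ by $\eta^{-2p}=N_p/N$. This is a negative power of $L$, so we can fix $q=q(m,p)$ with $\eta^{q-p}\le L^{-2}$. Off the event of Lemma 5 we use $\Delta_p(H_L)\le CN^{p/2}$, which follows from (2). Altogether,

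$$\mathbb E\Delta_p(H_L)\le C\big(\varepsilon+R^{-1/2}+R^{-1}\varepsilon^{-p}+L^{-1}\varepsilon^{-q}+2^{-mpL}N^{p/2}\big).$$

This is at most $C\varepsilon$ if first $R$ and then $L$ are large. Monotonicity covers larger $n$. The law of large numbers covers the finitely many remaining levels.

*Passage to $V_L$.* Let $n\ge N_p$, and let $\Lambda_w$ be the supremum of $\|g\|_{p,n}/\|g\|_p$ over $H_{L+w}$. The quantity $n\Lambda_w^p$ grows when points are added. Adding points until the result for $H_{L+w}$ applies, we get $\mathbb E\Lambda_w^p\le C2^w(1+w)^{mp}$.

By (3), almost surely all $f\in V_L$ with $\|f\|_p=1$ satisfy

$$\|f-P_{L+u}f\|_{p,n}\le\sum_{w>u}\|(P_{L+w}-P_{L+w-1})f\|_{p,n}\le Z_u:=C\sum_{w>u}2^{-\beta w}\Lambda_w.$$

Because $\beta>1/p$, Minkowski's inequality shows that $\mathbb EZ_u^p\to0$ as $u\to\infty$, uniformly in $L$ and $n\ge N_p$. The inequality $|a^p-b^p|\le\varepsilon b^p+C_\varepsilon|a-b|^p$ for $a,b\ge0$ now gives

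$$\Delta_p(V_L)\le C\Delta_p(H_{L+u})+C\varepsilon+C_\varepsilon\big(Z_u^p+2^{-\beta pu}\big).$$

Choose first $u$ and then $n/N_p$ large. ∎

### 3.3. The absolute cost

The square function does not describe the $L_1$ norm, so we need a different argument. For a subset $A$ of a Euclidean space, let $e_j(A)$ be the infimum of the radii for which fewer than $2^{2^j}$ balls cover $A$. We use two facts about Talagrand's functional $\gamma_2(B)$, which is finite for bounded sets $B$ of finite dimension.

First, if a centred process on $B$ has subgaussian increments with respect to the norm, its expected supremum is at most $C\gamma_2(B)$, see [12]. Second, the contraction principle [16, Theorem 3.1] states the following. Suppose that $a\ge0$ and functions $s_j\ge0$ satisfy

$$e_j(A)\le a\operatorname{diam}A+\sup_{f\in A}s_j(f)\qquad\text{for all }j\ge0,\ A\subset B. \tag{10}$$

Then, with a universal constant $C_0$,

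$$\gamma_2(B)\le C_0\Big(a\gamma_2(B)+\sup_{f\in B}\sum_{j\ge0}2^{j/2}s_j(f)\Big).$$

THEOREM 7. *Let $m\ge2$, let $V_L$ be admissible, and put $B=\{f\in V_L:\|f\|_1\le1\}$. For $n\ge N$ independent uniform points,*

$$\mathbb E\sup_{f\in B}\Big|\frac1n\sum_{i=1}^n\sigma_if(t_i)\Big|\le C\sqrt{\frac Nn}\qquad\text{and}\qquad\mathbb E\Delta_1(V_L)\le C\sqrt{\frac Nn}. \tag{11}$$

*Proof.* We show that $\gamma_2(B)\le C\sqrt N$ in the $L_2$ norm. Put $a=1/(2C_0)$ and $\theta_j=c2^j/N$, with $c$ to be chosen. Let $f^*$ be the decreasing rearrangement of $|f|$, extended by zero, and set $s_j(f)=2\|f^*1_{(\theta_j,\infty)}\|_2$.

To verify (10), let $A\subset B$ have diameter $d>0$, fix $f_0\in A$, and write $\theta=\theta_j$. For $f\in A$ put $v=f-f_0$. There is a set $X$ with $\mu(X)\le2\theta$ and $\|v1_{T\setminus X}\|_2\le\sup_As_j$. Let $w=P_{L+u}(v1_X)$. By (3), a fixed large $u$ ensures that

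$$\|v-w\|_2\le ad/3+\sup_As_j.$$

Moreover, $\|w\|_2\le d$ and $\|Sw\|_{3/2}\le C\|v1_X\|_{3/2}\le Cd\theta^{1/6}$. Split $w=g+r$ at height $\lambda=\eta d\theta^{-1/2}$. Then

$$\mu(\Omega(g))\le C\eta^{-2}\theta,\qquad\|r\|_2^2\le C\lambda^{1/2}\|Sw\|_{3/2}^{3/2}\le C\eta^{1/2}d^2.$$

Fix $\eta$ so small that $\|r\|_2\le ad/3$.

It remains to cover all possible $g$ by balls of radius $ad/3$. If $C\eta^{-2}\theta<2^{-L-u}$, then $g=0$ and one ball suffices. Otherwise, Lemma 2 at level $L+u$ places $g$ in one of at most $e^{CN\theta}$ spaces of dimension at most $CN\theta$. Since $\|g\|_2\le d$, a volume estimate shows that $e^{C'N\theta}$ balls suffice. For small $c$ this is less than $2^{2^j}$, which proves (10).

We have $s_j(f)\le2\sum_{i\ge j}\theta_i^{1/2}f^*(\theta_i)$. Therefore

$$\sum_j2^{j/2}s_j(f)\le C\sqrt N\sum_i\theta_if^*(\theta_i)\le C\sqrt N\,\|f\|_1,$$

and so $\gamma_2(B)\le C\sqrt N$.

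Let $\Lambda$ be the supremum of $\|f\|_{2,n}/\|f\|_2$ over $V_L$. Adding points and using Theorem 6 gives $\mathbb E\Lambda^2\le C$. Given the points, the process $\sum_i\sigma_if(t_i)$ is subgaussian with respect to $\sqrt n\,\Lambda\|f\|_2$. This proves the first bound in (11). The second follows by symmetrization and the contraction inequality for Rademacher sums [10]. ∎

## 4. The sampling error

The overall error of $f_{n,V}$ is the sum of the discretization error and the sampling error $\mathscr E(f_{n,V})-\mathscr E(f_V)$. We first estimate the latter for convex costs $\psi\ge0$ with

$$|\psi(x)-\psi(y)|\le|x-y|,\qquad\psi(x)\ge\alpha(|x|-\varepsilon_0), \tag{12}$$

where $\alpha>0$ and $\varepsilon_0\ge0$. The absolute, $\varepsilon_0$-insensitive, Huber and quantile costs are of this type.

THEOREM 8. *Let $m\ge2$, let $V=V_L$ be admissible, and let $\psi\ge0$ be convex with (12). Assume that the inputs are uniform and that $\int|x|\,d\rho<\infty$. If $0<\delta<1$ and $n\ge C(\alpha\delta)^{-2}N$, then with probability at least $1-\delta$ every empirical minimizer satisfies*

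$$\mathscr E(f_{n,V})-\mathscr E(f_V)\le\frac C{\alpha\delta}\sqrt{\frac Nn}\,\big(\mathscr E(f_V)+\alpha\varepsilon_0\big).$$

*The constant does not depend on $\psi$ or $\rho$.*

*Proof.* Put $Q=\mathscr E(f_V)+\alpha\varepsilon_0$. We may assume $Q>0$, since the case $Q=0$ follows by letting $\varepsilon_0$ decrease to zero. The triangle inequality and (12) give

$$\mathscr E(f_V+v)-\mathscr E(f_V)\ge\alpha\|v\|_1-2Q. \tag{13}$$

Let $b=4Q/\alpha$, and let $Z$ be the supremum of $|(\mathscr E-\mathscr E_n)(f_V+v)-(\mathscr E-\mathscr E_n)(f_V)|$ over $v\in V$ with $\|v\|_1\le b$. Symmetrization, contraction and (11) yield $\mathbb EZ\le Cb\sqrt{N/n}$. Hence, with probability at least $1-\delta$,

$$Z\le C\delta^{-1}b\sqrt{N/n}<2Q.$$

On this event, (13) shows that $\mathscr E_n(f_V+v)>\mathscr E_n(f_V)$ whenever $\|v\|_1=b$. By convexity, $\|f_{n,V}-f_V\|_1\le b$. The sampling error is then at most $Z$. ∎

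For power costs we obtain quasi-optimality.

COROLLARY 9. *Let $m\ge2$, let $V=V_L$ be admissible, and let $\psi(x)=|x|^p$ with $1\le p<\infty$. Assume uniform inputs and $\int|x|^p\,d\rho<\infty$. For $0<\delta<1$ there is $C_\delta$, independent of $L$ and $\rho$, such that for $n\ge C_\delta N_p$, with probability at least $1-\delta$,*

$$\mathscr E(f_{n,V})^{1/p}\le\big(1+2(4/\delta)^{1/p}\big)\,\mathscr E(f_V)^{1/p}.$$

*Proof.* By Theorems 6 and 7 and Markov's inequality, both (1) and $\mathscr E_n(f_V)\le2\mathscr E(f_V)/\delta$ hold with the stated probability. Minimality gives $\|f_{n,V}-f_V\|_{p,n}\le2\mathscr E_n(f_V)^{1/p}$. Now apply (1) and the triangle inequality. ∎

## 5. Examples

We turn to the two search spaces of [3]. In one variable, write $M_sg=(M|g|^s)^{1/s}$, where $M$ is now the Hardy–Littlewood maximal operator on $\mathbb R/\mathbb Z$.

LEMMA 10. *Let $Q_0,Q_1,\dots$ be orthogonal projections in $L_2(0,1)$ onto mutually orthogonal finite-dimensional spaces of continuous functions. Assume that the sums $\sum\pm Q_k$ are uniformly bounded on each $L_p$, $1<p<\infty$. Assume also that, for every $1<s<2$ and all $g$ in the range of $Q_k$,*

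$$|D_lg|\le C_s\,c_{l-k}M_sg,\qquad c_\nu:=\min\big(2^{-\nu},2^{\nu(1-1/s)}\big). \tag{14}$$

*Then any subspaces $V_L$ of the ranges of $\sum_{|k|\le L+m}Q_{k_1}\otimes\dots\otimes Q_{k_m}$ are admissible.*

*Proof.* Write $Q_k$ for the tensor product. Fubini's theorem and Khintchine's inequality in each variable give $\|(\sum_k|Q_kf|^2)^{1/2}\|_p\le C\|f\|_p$.

Take $1<s<\min(p,2)$ and write $D_lf=\sum_{\nu\in\mathbb Z^m}D_lQ_{l-\nu}f$. If $f\in V_L$ and $|l|>L+u$, only terms with $\sum_a\nu_a>u-m$ occur. For each $\nu$, apply (14) and the Fefferman–Stein inequality in every variable. This gives

$$\|S(f-P_{L+u}f)\|_p\le C\|f\|_p\sum_{\sum_a\nu_a>u-m}\ \prod_ac_{\nu_a}\le C2^{-\beta u}\Big(\sum_{\nu\in\mathbb Z}2^{\beta\nu}c_\nu\Big)^m\|f\|_p.$$

The last sum is finite for $1/p<\beta<1$. ∎

### 5.1. Piecewise linear functions on sparse grids

Let $V_L$ be the sum, over $|l|\le L$, of the spaces of continuous piecewise multilinear functions with mesh widths $2^{-l_1},\dots,2^{-l_m}$. The space in [3] lies between $V_L$ and $V_{L+m-1}$, and everything below applies to it as well.

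Let $Q_k$ project onto the prewavelet space of level $k$. This space consists of the linear splines of mesh width $2^{-k}$ which are orthogonal to all coarser ones. The sums $\sum\pm Q_k$ are uniformly bounded, by Bochkarev's theorem that the Franklin system is unconditional in $L_p$.

For $l=k$, (14) is trivial. For $l>k$ it holds because the slope of $g$ on a cell is at most $C2^k$ times the mean of $|g|$ there. For $l<k$, let $I$ be a dyadic interval of length at least $2^{-l}$. Consider the spline of level $k-1$ which equals 1 at the nodes in the interior of $I$ and 0 at all other nodes. It is orthogonal to $g$, and it differs from $1_I$ only on the two end cells of $I$. Hölder's inequality bounds the mean of $g$ over $I$ by $C2^{(l-k)(1-1/s)}\inf_IM_sg$ in absolute value. Thus (14) holds, and the sparse grid spaces are admissible.

### 5.2. Fourier polynomials on hyperbolic crosses

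Let $V_L$ consist of the real 1-periodic trigonometric polynomials with frequencies $\nu$ such that $\prod_a\max(1,|\nu_a|)\le2^L$. Let $Q_0$ project onto the constants, and $Q_k$ onto the frequencies $2^{k-1}\le|\nu|<2^k$. The sums $\sum\pm Q_k$ are uniformly bounded by the Littlewood–Paley theorem.

Let $g$ be in the range of $Q_k$, $k\ge1$, and let $G$ be its antiderivative of mean zero. Both $2^{-k}g'$ and $2^kG$ are convolutions of $g$ with kernels bounded by $C2^k(1+2^k\|t\|)^{-2}$, where $\|t\|$ is the distance to $\mathbb Z$. By Hölder's inequality, their values at $y$ are at most $C(1+2^k\|t-y\|)^{1/s}M_sg(t)$ in modulus. Using $g'$ for $l>k$ and $G$ for $l\le k$ gives (14). So the hyperbolic cross spaces are admissible.

### 5.3. Lower bounds

THEOREM 11. *Let $m\ge2$, and let $V_L$ be as in subsection 5.1 or 5.2. The following holds with constants depending only on $m$ and $p$.*

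*(a) Let $1\le p<\infty$. If $n$ points and weights $w_i\ge0$ satisfy $\frac12\|f\|_p^p\le\sum_iw_i|f(t_i)|^p\le\frac32\|f\|_p^p$ on $V_L$, then $n\ge cN_p$.*

*(b) Let $2<p<\infty$, $0<\delta<1$ and $n\le c\delta N_p$. For $n$ independent uniform points, with probability at least $1-\delta$ there is $0\ne f\in V_L$ with*

$$\|f\|_{p,n}^p\le\frac{Cn}{\delta N_p}\|f\|_p^p.$$

*Proof.* For $p\le2$, part (a) follows from $n\ge\dim V_L\ge cN$. Let $p>2$. We use the peak functions familiar from the Nikol'skii inequality for hyperbolic crosses [15].

For $|l|=L$ and $y\in T$ there is $\phi_{l,y}\in V_L$ with

$$\phi_{l,y}(y)=1,\qquad0\le\phi_{l,y}(t)\le C\prod_a(1+2^{l_a}\|t_a-y_a\|)^{-2},\qquad\|\phi_{l,y}\|_p^p\asymp2^{-L}.$$

For hyperbolic crosses, take a product of normalized Fejér kernels. For sparse grids, take the sum of the nodal hat functions at the corners of the cell containing $y$. Let $\chi_y$ be the average of the $\phi_{l,y}$ over all $l$ with $|l|=L$ and $l_1\ge L/2$. The number of these $l$ is of order $L^{m-1}$.

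Consider the set where $2^{-k_a-1}<\|t_a-y_a\|\le2^{-k_a}$ for all $a$, and put $d=|k|-L$. This set has measure at most $C2^{-L-d}$. On it,

$$\sum_{|l|=L}\phi_{l,y}\le C\sum_{|l|=L}4^{-|(l-k)_+|}\le C(1+|d|)^{m-1}4^{\min(d,0)}.$$

At most $(L+|d|+1)^{m-1}$ indices $k$ belong to each $d$. Summation gives $\|\sum_l\phi_{l,y}\|_p^p\le CL^{m-1}2^{-L}$. Hence

$$\chi_y(y)=1,\qquad\|\chi_y\|_p^p\le C/N_p. \tag{15}$$

In (a), the constant function shows that some $w_i$ is at least $1/(2n)$. Testing with $\chi_{t_i}$ gives $1/(2n)\le C/N_p$.

For (b), fix $\phi=\phi_{l,y}$ with $l=(0,\dots,0,L)$, and put

$$g=\sum_i\phi(t_i)\chi_{t_i},\qquad f=\phi-g.$$

Then $f(t_j)=-\sum_{i\ne j}\phi(t_i)\chi_{t_i}(t_j)$. Independence and positivity give $\mathbb E\|f\|_{p,n}^p\le\mathbb E\|g\|_p^p$. By Rosenthal's inequality for nonnegative summands and (15),

$$\mathbb E\|g\|_p^p\le C\frac n{N_p}\|\phi\|_p^p+C\|U\|_p^p,\qquad U(t):=n\int\phi(y)\chi_y(t)\,dy.$$

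Integrating $\phi$ in the last variable and $\chi_y(t)$ in the first one shows that $\|U\|_\infty\le Cn2^{-3L/2}$. Also $\|U\|_1\le Cn4^{-L}$. Since $n\le N_p\le2^LL^C$, we obtain $\|U\|_p^p\le Cn2^{-L}/N_p$.

By Markov's inequality, with probability at least $1-\delta$ both $\|g\|_p^p$ and $\|f\|_{p,n}^p$ are at most $Cn\|\phi\|_p^p/(\delta N_p)$. For small $c$, this also gives $\|f\|_p\ge\frac12\|\phi\|_p$. ∎

**Overall error.** Both families are dense in $L_1$ as $L\to\infty$. Under the assumptions of Theorem 8, the overall error therefore tends to zero in probability as soon as $L\to\infty$ and

$$2^LL^{m-1}=o(n).$$

For noise-free data $x_i=f(t_i)$ with a fixed $f\in L_p$, Corollary 9 states that $C_\delta N_p$ uniform samples give

$$\|f-f_{n,V_L}\|_p\le\big(1+2(4/\delta)^{1/p}\big)\inf_{v\in V_L}\|f-v\|_p$$

with probability at least $1-\delta$. Any Jackson estimate for $V_L$ thus becomes an error bound for the regression method.

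## 6. Concluding remarks

For fixed $m\ge2$ and $1\le p<\infty$, the sample size needed for (1) on sparse grids and hyperbolic crosses has the order $N_p$, and independent uniform points attain it. For $p\le2$ this is the order of the basis size. For $p>2$ the additional factor $L^{(m-1)(p-2)}$ is necessary, and random points need it even for the lower inequality alone.

The results have three limitations. We have assumed uniform inputs and scalar outputs. We have not tracked the dependence of the constants on $m$, nor optimized their dependence on $\varepsilon$ in Theorem 6. Finally, Theorem 11 concerns stability on the whole search space. It does not exclude that an individual target function can be recovered from fewer samples.
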